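\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\m}{\mathfrak m}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Gi}{G_{\rm in}}
\newcommand{\Go}{G_{\rm out}}

\title{Certificate selection, ghost scatterers and the cost of resolution\\ in $l_1$ array imaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the long time behavior of the augmented Lagrangian flow for $l_1$-minimization, and of the GeLMA, Chambolle-Pock and Douglas-Rachford iterations, when point scatterers in $d$ dimensions are imaged on a fine grid or in the continuum. Whatever the initial data, the time average of the multiplier approaches the dual certificates that maximize an explicit function of their curvatures at the scatterers. Under a mild condition these certificates saturate at additional points, where the image develops ghost scatterers even without noise. We find the shape of the last iterate, the size of the ghosts, and the exact constant in the convergence rate. On a grid of $n$ pixels, order $n^{1+2/d}$ iterations are necessary and sufficient when the threshold parameter is fixed. One restart from the selected certificate with a large threshold reduces this to $n^{1/2+1/d}\log^2n$.
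\end{abstract}

\section{Introduction}

We study iterative $l_1$-minimization when the pixels of an image are much smaller than the resolution of the instrument. The unknown $\mu$ is a finite sum of point masses in a box $\Omega\subset\R^d$, the data are $y=A\mu=\int\phi\,d\mu\in\R^m$, and the image is sought as a solution of
\begin{equation}\label{bp}
\min\|x\|_1\quad\hbox{subject to } Ax=y.
\end{equation}
Posed on measures, this problem recovers well separated point masses exactly \cite{CFG,DG}. In practice it is solved on a grid by a thresholding algorithm. Moscoso, Novikov, Papanicolaou and Ryzhik \cite{MNPR} analyzed such algorithms through the flow
\begin{equation}\label{flow}
\dot x\in-\tau\partial\|x\|_1+A^*(z+y-Ax),\qquad \dot z=y-Ax,
\end{equation}
whose discretization they called GeLMA. They proved convergence for a fixed matrix and every $\tau>0$. In array imaging experiments they saw that a large $\tau$ speeds up the method and that it tolerates noise. They left these observations unproved, and expected the passage to infinite dimensions to cause no difficulty.

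In the continuum, however, the minimizer is not in $L^2(\Omega)$ and (\ref{flow}) has no equilibrium. The theory of eventual linear convergence \cite{DZ,LFP} does not apply there, and on a fine grid it applies only after a long transient. For Douglas-Rachford splitting without solutions, Ryu, Liu and Yin \cite{RLY} showed in finite dimensions that the averaged objective values converge under strong duality. Jacobs, L\'eger, Li and Osher \cite{JLLO} obtained grid independent upper bounds for averaged primal-dual iterates by comparing with a mollified minimizer. Chizat \cite{Ch}, the work closest to ours, used this idea to find the worst case exponents of the objective error for proximal gradient methods on penalized problems over measures; see also \cite{CT}. These results concern function values. They do not identify the image or the multiplier that the algorithm produces.

In this paper we identify both. Each scatterer appears as a peak of width $w=(\tau t)^{-1/(d+2)}$. The second moment of the peak contributes a term of size $w^2$ to $\dot z$, and $w^2$ is not integrable in time. The multiplier therefore drifts through the set of dual certificates until it reaches the boundary of that set. There the drift is balanced by ghost scatterers of mass comparable to $w^2$. The certificate is selected by maximal curvature, whereas Tikhonov regularization selects the one of minimal norm \cite{DP}. We also find the sharp number of iterations on a grid, prove stability to noise for all times, and show that a large $\tau$ reduces the number of iterations to essentially its square root.

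We use several ideas from earlier work. The Lyapunov function is that of \cite{MNPR}. We write the algorithm as an implicit scheme in a modified metric, as in \cite{HY}, and pass from averages to the last iterate by a device of Shamir and Zhang \cite{SZ}. Truncated paraboloids of the same scaling, the Barenblatt profiles, occur in the static problem of quadratically regularized optimal transport \cite{GGM}.

The results are stated in Section~\ref{sec:main}, and Section~\ref{sec:array} works them out for a linear array. Section~\ref{sec:proofs} proves the theorems for fixed $\tau$ from lemmas established in Section~\ref{sec:lemmas}. Large $\tau$ is treated in Section~\ref{sec:large}, and Section~\ref{sec:concl} lists what remains open.

\section{Formulation and main results}\label{sec:main}

\subsection{The flow and the discrete algorithm}

Let $\Omega$ be a closed box, and let $\phi\in C^2(\Omega;\R^m)$ have linearly independent components. For a mesh size $\ell>0$, let $\m$ give weight $\ell^d$ to each of the $n\asymp\ell^{-d}$ nodes of $\Omega\cap\ell\mathbb Z^d$. For $\ell=0$, let $\m$ be Lebesgue measure. Spatial integrals are taken with respect to $\m$ unless $du$ is written. We identify a function $x$ with the measure $x\m$, and write $\|x\|_1$ for the total variation and $\|x\|$ for the norm of $L^2(\m)$. The adjoint of $A$ is
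\[
A^*z=\eta_z,\qquad \eta_z(u)=\ip{z}{\phi(u)}.
\]
We take $\ell$ small, so that $AA^*$ is uniformly invertible. With ${\rm sh}_\theta(s)={\rm sgn}(s)(|s|-\theta)_+$, GeLMA is
\begin{equation}\label{gelma}
x_{k+1}={\rm sh}_{\tau h}\big(x_k+hA^*(z_k+y-Ax_k)\big),\qquad z_{k+1}=z_k+h(y-Ax_k).
\end{equation}
We assume
\[
0<h\le 1/2,\qquad h(1-h)\|A\|^2\le1,
\]
and put $x(t)=x_k$, $z(t)=z_k$ for $(k-1)h<t\le kh$. The case $h=0$ stands for the strong solution of (\ref{flow}) in $L^2(\m)\times\R^m$, which exists because the operator is maximal monotone \cite{Br}. All results hold in both cases. In this normalization the rule $\tau=\alpha\|A^*y\|_\infty$ of \cite{MNPR} gives a $\tau$ that stays of order one as $\ell\to0$.

For $h=1/2$, (\ref{gelma}) is the Chambolle-Pock algorithm \cite{CP}; other step sizes for that algorithm amount to rescaling $\tau$ and $(A,y)$. If also $AA^*=4I$, it is Douglas-Rachford splitting, or ADMM, for (\ref{bp}). This last normalization multiplies $\phi$ by a matrix that has an invertible limit as $\ell\to0$. It does not change the space of functions $\eta_z$ or affect the proofs.

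Constants $c,C>0$ may depend on $\Omega,\phi,\mu$, on a bound for $\|x_0\|+|z_0|$, and on $\tau$. In Theorem~\ref{thm:large} they depend on $\Omega,\phi,\mu$ only. They never depend on $\ell$, $t$ or the noise.

\subsection{The variational principle for the certificate}

Let $\mu=\sum_ja_j\delta_{u_j}$, with finitely many interior points $u_j$, amplitudes $a_j\ne0$ and signs $\sigma_j$. The set of dual certificates is the compact convex set
\[
Z=\{z:\ |\eta_z|\le1\hbox{ on }\Omega,\ \ \eta_z(u_j)=\sigma_j\hbox{ for all }j\}.
\]
Put $H_j(z)=-\sigma_jD^2\eta_z(u_j)$, so that $H_j(z)\succeq0$ on $Z$. Throughout we make the usual assumption for stable recovery.

\medskip\noindent{\bf Assumption.} {\it The vectors $\phi(u_j)$ are linearly independent, and some $z^0\in Z$ is nondegenerate: $H_j(z^0)\succ0$ for all $j$, and $|\eta_{z^0}|<1$ except at the points $u_j$.}\medskip

Let $Z^*$ be the set of maximizers over $Z$ of
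\begin{equation}\label{S}
\mathcal S(z)=\sum_j|a_j|^{\frac{d+4}{d+2}}\big(\det H_j(z)\big)^{\frac1{d+2}}.
\end{equation}

\begin{prop}\label{prop:var}
The matrices $H_j=H_j(z^*)$ are positive definite and do not depend on $z^*\in Z^*$. With $\omega_d$ the volume of the unit ball, define $R_j>0$, $b\in\R^m$ and $\Gamma$ by
\[
R_j^{d+2}=\frac{d+2}{\omega_d}|a_j|\sqrt{\det H_j},\qquad
\ip bz=\sum_j\frac{|a_j|R_j^2}{2(d+4)}{\rm tr}\big(H_j^{-1}H_j(z)\big),\qquad
\Gamma=\sum_j\frac{d\,|a_j|R_j^2}{2(d+4)}.
\]
Then $\max_Z\ip bz=\Gamma$, and $Z^*$ is contained in the face $F=\{z\in Z:\ip bz=\Gamma\}$.
\end{prop}
{\bf Proof.} The function $(\det H)^{1/d}$ is concave on positive semidefinite matrices. On positive definite ones it is affine only along rays. Hence $(\det H)^{1/(d+2)}$ is concave, and strictly concave on positive definite matrices. If $z\in Z$ has a singular $H_j(z)$, then
\[
\mathcal S((1-s)z+sz^0)\ge(1-s)\mathcal S(z)+cs^{d/(d+2)}>\mathcal S(z)
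\]
for small $s>0$. This gives positivity, and strict concavity gives uniqueness. Finally, $b$ is a positive multiple of $\nabla\mathcal S(z^*)$, and $\ip b{z^*}=\Gamma$.~$\Box$

\medskip
Let $V=\{z:\eta_z(u_j)=0,\ \nabla\eta_z(u_j)=0\hbox{ for all }j\}$, so that $Z\subset z^0+V$, and let $\Pi$ be the orthogonal projection onto $V$. Put $\rho(u)=\min_j|u-u_j|$, $N_j=\{|u-u_j|<\rho_0\}$ and $N=\bigcup N_j$. We fix $\rho_0$ so small that the doubled balls are disjoint and lie in $\Omega$, and that
\begin{equation}\label{near}
0\le\sigma_j\eta_z\le1-c\rho^2\hbox{ on }N_j\qquad\hbox{whenever }z\in z^0+V,\ \dist(z,Z^*)\le c.
\end{equation}
The part of an image far from the scatterers is $x_f=x1_{\Omega\setminus N}$.

\subsection{The long time behavior}

Set $w=w(t)=(\tau t)^{-1/(d+2)}$ and
\[
B_j(t,u)=\frac1{2w^d}\Big(R_j^2-\frac{\ip{H_j(u-u_j)}{u-u_j}}{w^2}\Big)_+,\qquad B=\sum_j\sigma_jB_j.
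\]
Integration in polar coordinates gives
\begin{equation}\label{moments}
\int B_j\,du=|a_j|,\qquad\int(u-u_j)(u-u_j)^TB_j\,du=\frac{|a_j|R_j^2w^2}{d+4}H_j^{-1}.
\end{equation}
In the next two theorems $y=A\mu$, the initial data are arbitrary, and limits are taken as
\begin{equation}\label{regime}
t\to\infty,\qquad \ell/w\to0.
\end{equation}
This includes the continuum, and every grid for as long as a peak covers many pixels.

\begin{thm}\label{thm:profile}
In the limit (\ref{regime}),
\[
\|x(t)-B(t)\|_1\to0,\qquad\|x(t)\|_1=\|\mu\|_1+(\Gamma+o(1))w^2,\qquad|y-Ax(t)|=o(w^2).
\]
\end{thm}

\begin{thm}\label{thm:select}
In the limit (\ref{regime}) the following hold.

(i) The distance from $\frac1{\tau t}\int_0^tz(s)\,ds$ to $Z^*$ tends to zero. If $d\le2$, then also $\dist(z(t)/\tau,F)\to0$.

(ii) The measures $w^{-2}x_f(t)$ are bounded, and each weak limit point $\nu$ satisfies
\begin{equation}\label{ghost}
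\int\eta_z\,d\nu=\ip bz\quad(z\in V),\qquad\int\eta_z\,d\nu=\|\nu\|_1\quad(z\in F).
\end{equation}
If $\Pi b\ne0$, it follows that $cw^2\le\|x_f(t)\|_1\le Cw^2$, and that no certificate in $F$ is nondegenerate.
\end{thm}

The second identity in (\ref{ghost}) says that the ghosts lie where the selected certificate equals $\pm1$, and have its sign. The condition $\Pi b\neq0$ holds if some $z\in V$ has all $H_j(z)\succeq0$, not all zero. In particular, it holds when there are enough measurements to prescribe the second order Taylor polynomials of $\eta_z$ at the scatterers.

The next bound allows noise, and scatterers off the grid. Unlike the general estimates for averaged iterates in \cite{MMRV}, it requires no stopping rule. We measure the error as is done for exact minimizers in \cite{ADG}.

\begin{thm}\label{thm:noise}
If $|y-A\mu|\le\delta\le1$, then for all $t\ge1$
\[
|y-Ax(t)|+\int\rho^2|x(t)|+\sum_j\Big|\int_{N_j}x(t)-a_j\Big|^2\le C(w^2+\ell^2+\delta).
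\]
\end{thm}

\subsection{The number of iterations}

Now let $y=A\mu$ and $\ell>0$, and let the scatterers lie on the grid, as in \cite{MNPR}. Then $\mu=\bar x\m$ for a grid function $\bar x$.

\begin{thm}\label{thm:fixed}
Fix $\tau$. Then $\|x(t)-\bar x\|_1\ge\|\mu\|_1/2$ for $t\le c\ell^{-(d+2)}$. For each $L\ge1$ and all sufficiently small $\ell$, we have $\|x(t)-\bar x\|_1\le C/L$ for all $t\ge L\ell^{-(d+2)}$.
\end{thm}

Thus the cost is of order $n^{1+2/d}$ iterations, although $AA^*$ stays well conditioned. The selection of a certificate with positive definite Hessians allows us to do much better.

\begin{thm}\label{thm:large}
Let $\tau_*=\ell^{-(d+2)/2}$, with $\ell$ small.

(i) There is a time $t_0$, independent of $\ell$, with the following property. Run the method from zero with $\tau=1$, and let $\tilde z$ be the mean of $z$ over $[0,t_0]$. Restart with $\tau=\tau_*$, $x_0=0$ and $z_0=\tau_*\tilde z/\max_\Omega|\eta_{\tilde z}|$. Then
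\[
\Big\|\frac1t\int_t^{2t}x(s)\,ds-\bar x\Big\|_1\le C\,\frac{\tau_*\log^2\tau_*}{t}\qquad\hbox{for all }t>0.
\]

(ii) Let $\tau\ge1$ be arbitrary, $x_0=0$ and $\max_\Omega|\eta_{z_0}|\le\min(\tau,\tau_*)$. Then every convex combination $x'$ of the images $x(t)$, $t\le c\tau_*$, has $\|x'-\bar x\|_1\ge\|\mu\|_1/2$.
\end{thm}

Part (ii) covers the restart in (i), and the start $z_0=0$ with any $\tau\ge1$. For comparison, the optimally tuned bounds of \cite{CP,JLLO} give a duality gap of order $\|\bar x\|/t\asymp\ell^{-d/2}/t$. Separating adjacent pixels requires a gap of order $\ell^2$, so they give $t\asymp\ell^{-(d+4)/2}$. Part (i) gains a factor $\ell$, up to logarithms. Without momentum, it reaches the exponent that the bound for FISTA in \cite{Ch} gives on the penalized problem.

\section{Application to array imaging}\label{sec:array}

In the Born model of \cite{MNPR}, the components of $\phi(u)$ are the real and imaginary parts of $\widehat G_0({\bf x}_r,u)\widehat G_0(u,{\bf x}_s)$, where $\widehat G_0$ is the Green function, ${\bf x}_s$ the source and ${\bf x}_r$ the receivers. These functions are smooth in the image window. For the planar windows used there, and under our Assumption, the peaks have width of order $(\tau t)^{-1/4}$. Multiplying $\tau$ by a given factor asymptotically divides the time to reach a given resolution by the same factor.

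Everything is explicit for a uniform linear array in the far field. Then $d=1$, and the $\eta_z$ are the real trigonometric polynomials of degree at most $K$. We take the period $\Omega=[-\pi,\pi]+\pi/(2K)$ and one scatterer, $\mu=a\delta_0$ with $a>0$. The Assumption holds with $\eta_{z^0}=(1+\cos u)/2$. If $\eta(0)=0$, the trigonometric differentiation formula \cite[Chapter 3]{Tr} reads
\begin{equation}\label{diff}
-\eta''(0)=\sum_k\frac{(-1)^k\,\eta(k\pi/K)}{2\sin^2(k\pi/2K)},\qquad -K<k\le K,\quad k\ne0.
\end{equation}
Apply this to $\eta_z-\cos Ku$ with $z\in Z$. It shows that $-\eta_z''(0)\le K^2$, with equality only if $\eta_z(k\pi/K)=(-1)^k$ for all $k$. By counting zeros, evaluation at these $2K-1$ points is a bijection from $V$ to $\R^{2K-1}$. Thus $F=Z^*$ is the single certificate $\cos Ku$, and (\ref{ghost}) and (\ref{diff}) determine $\nu$. With $R=(3aK/2)^{1/3}$ we obtain
\[
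\tau^{-1}A^*z(t)\to\cos Ku,\qquad
(\tau t)^{2/3}x_f(t)\rightharpoonup\frac{aR^2}{20K^2}\sum_k\frac{(-1)^k}{\sin^2(k\pi/2K)}\,\delta_{k\pi/K}.
\]
The minimal norm certificate is the normalized Dirichlet kernel, which is also the Kirchhoff migration image. The algorithm instead raises every side lobe to the height of the main lobe, and puts a ghost under each one.

\section{Proof of Theorems \ref{thm:profile}--\ref{thm:fixed}}\label{sec:proofs}

\subsection{Outline of the proof}

Dividing $x,z,y,\mu$ by $\tau$, we may assume $\tau=1$. Put $r=y-Ax$. For the flow, let $v=\dot x$ (the right derivative), $\zeta=z+r$ and $\hat x=x$. For the algorithm, on $((k-1)h,kh]$ let $v=(x_k-x_{k-1})/h$ and $\zeta=z_{k-1}+r_{k-1}$, and let $\hat x$ be the piecewise linear interpolant of the $x_k$. In both cases set
\[
\lambda(t)=z_0+h(y-Ax_0)+\int_0^tr,\qquad\eta=A^*\zeta,\qquad p=\eta-v.
\]
Then $|p|\le1$ and $px=|x|$. Moreover $\partial_t\hat x=v$, and $x-\hat x=\theta v$ with $\theta=\theta(t)\in[0,h]$. Hence for every $x'$
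\begin{equation}\label{evi}
\frac d{dt}\frac{\|\hat x-x'\|^2}2\le\ip v{x-x'}=\ip p{x'}-\|x\|_1+\ip\zeta{y-Ax'}-\ip\zeta r .
\end{equation}

We state the intermediate lemmas here and prove them in Section~\ref{sec:lemmas}. The first three hold uniformly for bounded $x_0,z_0,y$.

\begin{lemma}\label{lem:energy}
Let $e_0=\|v(0+)\|+|y-Ax_0|$. Then $e_0+|\zeta|+|\lambda|\le C$. There is a nonincreasing function $E$ with $|r|^2\le E\le Ce_0^2$ such that
\begin{equation}\label{speed}
\|v(s)\|^2+|\zeta(s)-\lambda(s)|^2+\int_s^\infty|Av|^2\le CE(t)\qquad(s\ge t+1),
\end{equation}
and the left side is at most $Ce_0^2$ for all $s>0$. For $0<s\le t$,
\begin{gather}
\int_s^t\ip{\zeta-\lambda}r\ge-Ce_0^2,\label{work}\\
\|x(t)\|_1+\int_s^tE\le\|x(s)\|_1+2\int_s^t|r|^2+C\sqrt{E(s)}.\label{virial}
\end{gather}
\end{lemma}
Since $r=\dot\lambda$, we get $|\int_s^tr|\le C$ and $\int_s^t\ip\zeta r\ge-C$. We use these bounds without comment. The next lemma removes time averages.

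\begin{lemma}\label{lem:last}
For $0<T\le t$ we have
$\displaystyle\|x(t)\|_1\le\frac1T\int_{t-T}^t\|x\|_1+C\Big(\sqrt{E(t/2)}+\frac1t\Big)$.
\end{lemma}

The smoothness of $\phi$ enters as follows.

\begin{lemma}\label{lem:smooth}
(a) $|\eta|\le1+C(\|v\|^{2/(d+2)}+\ell)$ on $\Omega$, and $|\eta|\le1+C(\|v\|^{4/(d+4)}+\ell^2)$ on $N$.

(b) Let $s\le t$ and $0<\theta\le\rho_0$. For $\m$-almost every $u$, the difference $|\hat x(t,u)|-|\hat x(s,u)|$ is at most $\int_s^t(|\eta(\cdot,u)|-1)_+$, and also at most
\[
C\theta^{-d}\sup_{s\le s'\le t}\int_{|u'-u|\le\theta}|\hat x(s')|+C\theta^k\int_s^t|\zeta|.
\]
Here $k=1$ in general, and $k=2$ if $u\in N$.

(c) Let $z$ and $\beta\ge0$ be bounded, and suppose that $\sigma_j\eta_z\le1+\beta$ on $\{|u-u_j|\le\rho_0/2\}$ for each $j$. Then $|(I-\Pi)(z-z^0)|^2\le C\sum_j|a_j|(1-\sigma_j\eta_z(u_j)+2\beta)$.
\end{lemma}

For $z\in Z$ define the gap
\[
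G_z(x)=\int(|x|-\eta_zx)=\|x\|_1-\ip zy+\ip z{y-Ax}\ge0.
\]
By nondegeneracy, $G^0=G_{z^0}$ satisfies $G^0(x)\ge c\int\rho^2|x|$. For $|y-A\mu|\le\delta$ and $t\ge1$ put
\[
\Psi(t)=\delta+\frac1t+\inf\Big\{G^0(x')+\frac{\|x'\|^2}t:\ Ax'=y\Big\}.
\]
This function is nonincreasing, and $t\Psi(t)$ is nondecreasing. Integrating (\ref{evi}) with $Ax'=y$, and then using Lemma~\ref{lem:last} with $T=t$, gives
\begin{equation}\label{basic}
\|\hat x(t)\|^2+\int_0^tG^0(x)\le Ct\Psi(t),\qquad G^0(x(t))\le C\big(\Psi(t)+\sqrt{E(t/2)}\big).
\end{equation}

To estimate $\Psi$ we transfer $B$ to the grid. Let $B_j^\ell$ be the convolution of $B_j$ with $\prod_i\ell^{-1}(1-|u^i|/\ell)_+$, with $B_j^0=B_j$, and let $B^\ell=\sum\sigma_jB_j^\ell$. Take $t$ large and $\ell\le w$. The integral of a function $\psi$ against $B_j^\ell\m$ equals the integral of its multilinear interpolant against $B_j\,du$. Using also Jensen's inequality, we get
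\begin{equation}\label{Bl}
\int\psi B_j^\ell=\int\psi B_j\,du+O(\ell^2\|D^2\psi\|_\infty),\qquad
|B^\ell-B|\le C\ell w^{-d-1},\qquad\|B^\ell\|^2\le\int B^2du.
\end{equation}
Note that $\int B^2du=Cw^{-d}=Ctw^2$. The choice $x'=B^\ell+A^*(AA^*)^{-1}(y-AB^\ell)$, and the monotonicity of $\Psi$ when $w<\ell$, give
\begin{equation}\label{Psi}
\Psi(t)\le C(w^2+\ell^2+\delta)\qquad(t\ge1).
\end{equation}

The energy is controlled by the correlation of the residual with increments of the multiplier.

\begin{lemma}\label{lem:rec}
Let $t\ge4$, $1\le T\le\sqrt t$ and $\Delta(s)=\zeta(s)-\zeta(s-T)$. Then $|\Delta|\le CT\sqrt{E(t)}$ on $[2t,4t]$, and
\begin{equation}\label{rec}
E(4t)\le C\Big(\frac T{\sqrt t}+\frac1T\Big)E(t)+\frac Ct\big(\Psi(t)+\sqrt{E(t)}\big)+\frac2{tT}\int_{2t}^{4t}\ip r\Delta .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:apriori}
Let $\kappa=\frac{12}{25}+\frac1{d+4}$, so that $\frac2{d+2}<\kappa<\frac{24}{25}$. Then $E(t)\le C/t$ for $t\ge1$, and $\sqrt{E(t)}\le C(\Psi(t)+t^{-\kappa})$ for $1\le t\le\ell^{-(d+4)}$.
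\end{lemma}

For the rest of this outline $y=A\mu$, and $o(\cdot)$ refers to (\ref{regime}). The bounds above give
\begin{equation}\label{order}
\sqrt E+G^0(x)+\big|\|x\|_1-\|\mu\|_1\big|\le Cw^2,\qquad\|v\|\,\|x\|\le Cw,\qquad|\eta|\le1+Cw.
\end{equation}
Fix $z^*\in Z^*$, write $\eta^*=\eta_{z^*}$, and let $Q_j=\{|u-u_j|\le L_0w\}$ with a large constant $L_0$. Define the nonnegative quantities
\[
\Gi=\sum_j\int_{Q_j}(1-\sigma_j\eta^*)(\sigma_jx)_+,\qquad\Go=G_{z^*}(x)-\Gi,\qquad P=\sum_j\int B_j^\ell(1-\sigma_jp).
\]
The next lemma is where the variational principle is used.

\begin{lemma}\label{lem:profile}
We have $\dist(\zeta,Z)=o(1)$, $\|x-B^\ell\|_1=o(1)$ and $\int_{t/2}^t(\Go+P)=o(tw^2)$.
\end{lemma}

By Taylor's formula, (\ref{moments}) and (\ref{Bl}),
\begin{equation}\label{defect}
y-AB^\ell=w^2b+o(w^2).
\end{equation}
Let $e=A(x1_N-B^\ell)$. Since $|\Pi\phi|\le C\rho^2$, Lemma~\ref{lem:profile}, (\ref{near}) and (\ref{order}) give
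\begin{equation}\label{split}
r=w^2b-e-Ax_f+o(w^2),\qquad|e|\le Cw^2,\qquad|\Pi e|\le C\Go+o(w^2).
\end{equation}
The last lemma shows that the terms in this decomposition cancel at every large time, and not only on average.

\begin{lemma}\label{lem:small}
We have $E=o(w^4)$.
\end{lemma}

\subsection{The end of the proof of Theorem \ref{thm:profile}}

The first and third claims follow from Lemmas~\ref{lem:profile} and~\ref{lem:small} and (\ref{Bl}). The convergence in $L^1$ and (\ref{moments}) give $\Gi=(\Gamma+o(1))w^2$. Therefore
\[
\|x\|_1-\|\mu\|_1=\Gi+\Go-\ip{z^*}r=\Gamma w^2+\Go+o(w^2).
\]
Apply Lemma~\ref{lem:last} with $T=\vartheta t$ for a fixed $\vartheta\in(0,1/2)$. By Lemmas~\ref{lem:profile} and~\ref{lem:small}, the left side is at most $\Gamma w^2/(1-\vartheta)+o(w^2)$. As $\vartheta$ is arbitrary,
\begin{equation}\label{Gout}
\Go=o(w^2),
\end{equation}
and the second claim follows.~$\Box$

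\subsection{Proof of Theorem \ref{thm:select}}

We start with (ii). Boundedness follows from (\ref{order}). By (\ref{split}), (\ref{Gout}) and Lemma~\ref{lem:small}, every limit point satisfies $\Pi A\nu=\Pi b$, which is the first identity. Since $\int(|x_f|-\eta^*x_f)\le\Go=o(w^2)$, lower semicontinuity of the norm gives $\int\eta^*d\nu=\|\nu\|_1$. For $z\in F$ we have $z-z^*\in V$ and $\ip b{z-z^*}=0$, so the second identity follows. If $\Pi b\neq0$, then $\|\nu\|_1\ge c$, and $|\eta_z|=1$ on the support of $\nu$, which does not meet $N$.

In (i) we may replace $z$ by $\zeta$, since their difference tends to zero. Let $\tilde\zeta(t)$ be the mean of $\zeta$ over $[t/2,t]$, and put $q_j(u)=\frac12\ip{H_j(u-u_j)}{u-u_j}$. On the ball $D_j=\{|u-u_j|\le cw(t)\}$, both $B_j(s)$ and $B_j^\ell(s)$ exceed $cw^{-d}$ for $s\in[t/2,t]$. The bound on $P$ in Lemma~\ref{lem:profile} then gives $\int_{t/2}^t\int_{D_j}(1-\sigma_jp)=o(1)$. Integrating $\eta=v+p$ over $[t/2,t]$, we find
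\[
\frac t2(\sigma_j\eta_{\tilde\zeta}-1)=B_j(t)-B_j(t/2)+o(1)={\rm const}-\frac t2q_j+o(1)\qquad\hbox{in }L^1(D_j).
\]
Replace $\eta_{\tilde\zeta}$ by its second order Taylor polynomial, divide by $tw^2=w^{-d}$, and pass to the variable $(u-u_j)/w$. The rescaled measures on $D_j$ converge to Lebesgue measure on a ball, so their $L^1$ norms are uniformly equivalent on quadratic polynomials. Comparing the quadratic parts gives $H_j(\tilde\zeta)\to H_j$. Now $t^{-1}\int_0^t\zeta=\sum_{i\ge0}2^{-i-1}\tilde\zeta(2^{-i}t)$. The limit points of this average lie in $Z$ and have the Hessians $H_j$, so they lie in $Z^*$.

Finally, let $d\le2$. Apply Lemma~\ref{lem:smooth}(b) on $[t/2,t]$ with $\theta=w^d$ and $u\notin N$. By (\ref{order}), $|\hat x(\cdot,u)|$ increases by at most $C(w^{2-d^2}+tw^d)\le Cw^{-2}$. Summing over dyadic intervals gives $|x_f|\le|x_0|+Cw^{-2}$. Hence $\|x_f\|^2\le\|x_0\|\|x_f\|+C$, and $\|x_f\|\le C$. Multiply (\ref{split}) by $\zeta-z^*$, which lies within $o(1)$ of $V$. We get
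\[
w^2\ip b{\zeta-z^*}=\int(\eta-\eta^*)x_f+o(w^2)\ge\ip v{x_f}+o(w^2)=o(w^2),
\]
by Lemma~\ref{lem:small}. Every limit point of $\zeta$ therefore lies in $F$.~$\Box$

\subsection{Proof of Theorems \ref{thm:noise} and \ref{thm:fixed}}

By (\ref{Psi}), Lemma~\ref{lem:apriori} and the monotonicity of $E$, we have $\sqrt E\le C(w^2+\ell^2+\delta)$ for all $t\ge1$. By (\ref{basic}), $G^0(x)$ obeys the same bound, and in particular $\|x\|_1\le C$. Moreover,
\[
\Big|Ax-\sum_j\phi(u_j)\int_{N_j}x\Big|\le C\int\rho|x|\le C\sqrt{G^0(x)}.
\]
Since the $\phi(u_j)$ are independent, Theorem~\ref{thm:noise} follows.

Let the scatterers lie on the grid. For $1\le t\le\ell^{-(d+2)}$, (\ref{basic}) gives $\ell^d|x(t,u_j)|\le\ell^{d/2}\|x\|\le C(\ell/w)^{d/2}$, while $\|x\|\le C$ for $t\le1$. This proves the lower bound in Theorem~\ref{thm:fixed}. Next, $\rho\ge\ell$ at every node other than the $u_j$. By independence, every grid function $x$ satisfies
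\begin{equation}\label{sharp}
\|x-\bar x\|_1\le C\Big(\ell^{-2}\int_N\rho^2|x|+\|x_f\|_1+|A(x-\bar x)|\Big).
\end{equation}
The choice $x'=\bar x$ gives $\Psi(t)\le C\ell^{-d}/t$. As $\kappa(d+2)>2$, Lemma~\ref{lem:apriori} gives $\sqrt{E}\le C\ell^2/L$ at time $L\ell^{-(d+2)}/2$, once $\ell$ is small. For $t\ge L\ell^{-(d+2)}$ it follows from (\ref{basic}) that $G^0(x)+|r|\le C\ell^2/L$, and we apply (\ref{sharp}).~$\Box$

\section{Proofs of the auxiliary lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma \ref{lem:energy}}

The bound $e_0\le C$ follows from $|p|\le1$. Once (\ref{speed}) and its version with $e_0$ are known, $A^*\zeta=v+p$ shows that $\zeta$ and $\lambda$ are bounded.

For the flow, let $E=\|v\|^2+|r|^2$. Comparing the solution with its time shifts, and using monotonicity, gives $E(t)+2\int_s^t|Av|^2\le E(s)$, as in \cite{MNPR}. Also $\zeta-\lambda=r$, and
\[
\frac d{dt}\Big(\|x\|_1+\ip\lambda r+\frac12|r|^2\Big)=|r|^2-\|v\|^2=2|r|^2-E
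\]
almost everywhere. All the claims follow.

For the algorithm, let the subscript $k$ denote the value at time $kh$. Put $\gamma=1-2h\ge0$ and $M=I-h(1-h)A^*A\succeq0$. Since $hAv_k=r_{k-1}-r_k$,
\[
\zeta_k=\lambda_{k-1}+(1-h)r_{k-1}=\lambda_k+\gamma r_k+h(1-h)Av_k.
\]
Thus (\ref{gelma}) is the implicit scheme
\begin{equation}\label{implicit}
Mv_k+p_k=A^*(\lambda_k+\gamma r_k),\qquad\lambda_k-\lambda_{k-1}=hr_k.
\end{equation}
Let $E=\ip{Mv}v+|r|^2$. Subtract two consecutive equations, multiply by $v_{k+1}$, and use $\ip{p_{k+1}-p_k}{v_{k+1}}\ge0$. This gives
\[
E_{k+1}+(2-3h)\,h|Av_{k+1}|^2\le E_k\qquad(k\ge1).
\]
As $\|v_k\|^2\le E_k+h|Av_k|^2$, and $|\zeta-\lambda|\le|r_{k-1}|+|r_k|$ on the $k$th step, we obtain (\ref{speed}) and its version with $e_0$.

The integral of $\ip{\zeta-\lambda}r$ over the $k$th step is
\[
h(1-h)\ip{r_{k-1}}{r_k}-\frac{h^2}2|r_k|^2\ge-h|Av_k|^2,
\]
because $2\ip{r_{k-1}}{r_k}\ge|r_k|^2-h^2|Av_k|^2$. Incomplete steps contribute $O(e_0^2)$, so (\ref{work}) holds.

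Finally, let $\mathcal L_k(x)=\|x\|_1+\ip{\lambda_k}{y-Ax}+\frac\gamma2|y-Ax|^2$. By (\ref{implicit}), $-Mv_k\in\partial\mathcal L_k(x_k)$. Hence
\[
\mathcal L_k(x_k)+h\ip{Mv_k}{v_k}\le\mathcal L_k(x_{k-1})=\mathcal L_{k-1}(x_{k-1})+h\ip{r_k}{r_{k-1}}.
\]
Sum over $k$, and use $2\ip{r_k}{r_{k-1}}\le|r_k|^2+|r_{k-1}|^2$ and $\mathcal L_k(x_k)=\|x_k\|_1+O(\sqrt{E_k})$. This gives (\ref{virial}), the end terms being $O(E(s))$.~$\Box$

\subsection{Proof of Lemma \ref{lem:last}}

Fix $t$, and let $\Sigma(T)=T^{-1}\int_{t-T}^t\|x\|_1$ and $W(T)=T^{-2}\int_{t-T}^t\zeta$. Integrating (\ref{evi}) over $[t-T,t]$ with $x'=x(t-T)$ gives, for almost every $T$,
\[
-\Sigma'(T)=\frac{\Sigma(T)-\|x(t-T)\|_1}T\le\frac C{T^2}+\ip{W(T)}{r(t-T)}.
\]
Here $|W|\le C/T$, $|W'|\le C/T^2$, and $r(t-T)$ is the derivative in $T$ of the bounded function $-\lambda(t-T)$. Integration by parts yields $\Sigma(T_0)\le\Sigma(T)+C/T_0$ for $T_0<T$. On the other hand, averaging (\ref{virial}) over $s\in[t-T_0,t]$ gives
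\[
\|x(t)\|_1\le\Sigma(T_0)+2T_0E(t/2)+C\sqrt{E(t/2)}\qquad(T_0\le t/2).
\]
Take $T_0=\min(T,t/2,E(t/2)^{-1/2})$. If $T_0=T$, the last inequality alone suffices.~$\Box$

\subsection{Proof of Lemma \ref{lem:smooth}}

(a) We have $(|\eta|-1)_+\le|v|$ almost everywhere for $\m$, and $\eta$ is bounded in $C^2$. Suppose $|\eta(u)|=1+\beta$ with $\beta>0$. Then $|\eta|\ge1+\beta/2$ within distance $c\beta$ of $u$. If $\beta\ge C\ell$, this set has measure at least $c\beta^d$, so $\beta^{d+2}\le C\|v\|^2$. If $u\in N$, the same lower bound for $|\eta|$ holds on a half ball of radius $c\sqrt\beta$, on which the linear Taylor term has the favorable sign. For $\beta\ge C\ell^2$ this gives $\beta^{2+d/2}\le C\|v\|^2$.

(b) Let $|\hat x(\cdot,u)|$ attain its maximum over $[s,t]$ at $s_2$, say with $\hat x(s_2,u)>0$. Let $(s_1,s_2)$ be the largest subinterval ending at $s_2$ on which it is positive. There $x(\cdot,u)>0$ too, so $p(\cdot,u)=1$. With $g=\int_{s_1}^{s_2}(\eta-1)$ we get $\hat x(s_2,u)\le|\hat x(s,u)|+g(u)$, which proves the first bound. Since $p\le1$, we have $g\le\hat x(s_2)-\hat x(s_1)$ almost everywhere. It remains to compare $g(u)$ with the $\m$-mean of $g$ over the ball of radius $\theta$ about $u$, whose measure is at least $c\theta^d$. If $u\in N$, the linear Taylor term has mean zero by symmetry.

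(c) Put $\delta_j=1-\sigma_j\eta_z(u_j)\ge-\beta$. The function $1+\beta-\sigma_j\eta_z$ is nonnegative on a fixed ball and bounded in $C^2$. A step against its gradient shows that $|\nabla\eta_z(u_j)|^2\le C(\delta_j+\beta)$. Also $\delta_j^2\le C|\delta_j|\le C(\delta_j+2\beta)$. The values and gradients of $\eta_{z-z^0}$ at the $u_j$ define a norm on $V^\perp$, and the claim follows.~$\Box$

\subsection{Proof of Lemma \ref{lem:rec}}

In (\ref{virial}) we may replace $\|x\|_1$ by $G^0(x)\ge0$. Apply it on $[s,4t]$, average over $s\in[2t,3t]$, and use (\ref{basic}):
\[
tE(4t)\le C\big(\Psi(t)+\sqrt{E(t)}\big)+2\int_{2t}^{4t}|r|^2.
\]
For $s\in[2t,4t]$, (\ref{speed}) gives $\Delta(s)=\int_{s-T}^sr+O(\sqrt{E(t)})$, and so the bound on $|\Delta|$. For $s'\in[s-T,s]$ we have $|r(s)-r(s')|\le\int_{s-T}^{s+h}|Av|$. The Cauchy-Schwarz inequality and (\ref{speed}) yield
\[
\int_{2t}^{4t}|Tr-\Delta|^2\le C(T^4+t)E(t).
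\]
Now write $T|r|^2=\ip r\Delta+\ip r{Tr-\Delta}$ and use $\int_{2t}^{4t}|r|^2\le2tE(t)$.~$\Box$

\subsection{Proof of Lemma \ref{lem:apriori}}

Since $\zeta$ is bounded, the last term of (\ref{rec}) is at most $C\sqrt{E(t)}/T$. Take $T=\vartheta\sqrt t$ with $\vartheta$ small. As $\Psi\le C$, we get $E(4t)\le E(t)/32+C/t$ for large $t$. By induction, $E(t)\le C/t$.

Now let $t\le\ell^{-(d+4)}$. Lemma~\ref{lem:smooth}(a) gives $|\eta|\le1+Ct^{-2/(d+4)}$ on $N$ during $[t,4t]$. By (\ref{evi}) with $x'=0$ and (\ref{basic}),
\[
\int_t^{4t}\ip\zeta y\ge\int_t^{4t}\|x\|_1-Ct\Psi(t)\ge3t\|\mu\|_1-Ct\Psi(t),
\]
where we used $\|x\|_1\ge\ip{z^0}{y-r}$ and $\Psi\ge\delta+1/t$. Since $\sum_j|a_j|(1-\sigma_j\eta(u_j))=\|\mu\|_1-\ip\zeta y+O(\delta)$, Lemma~\ref{lem:smooth}(c) gives
\begin{equation}\label{perp}
\frac1t\int_t^{4t}|(I-\Pi)(\zeta-z^0)|^2\le C\big(t^{-2/(d+4)}+\Psi(t)\big).
\end{equation}
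On the other hand, $|\Pi\phi|\le C\rho^2$ implies $|\Pi r|\le C(G^0(x)+\delta)$, whose mean over $[2t,4t]$ is at most $C\Psi(t)$. Take $T=t^{12/25}$, and use
\[
\ip r\Delta\le|\Pi r||\Delta|+|r||(I-\Pi)\Delta|,\qquad\sqrt\Psi/T\le\Psi+t^{-\kappa}.
\]
The last term of (\ref{rec}) is then at most $C\sqrt{E(t)}\,g(t)$, where $g=\Psi+t^{-\kappa}$. Thus $E(4t)\le E(t)/32+Cg(t)^2$ for large $t$. Since $g(4t)\ge g(t)/4$, induction gives $E\le Cg^2$.~$\Box$

\subsection{Proof of Lemma \ref{lem:profile}}

By (\ref{evi}) with $x'=0$ and (\ref{order}), $\ip\zeta y=\|x\|_1+\ip vx+\ip\zeta r\to\|\mu\|_1$. Since $|\eta|\le1+Cw$, all limit points of $\zeta$ lie in $Z$. Proposition~\ref{prop:var} and (\ref{defect}) now give the key inequality
\begin{equation}\label{key}
\ip\zeta{y-AB^\ell}\le\Gamma w^2+o(w^2).
\end{equation}
It holds wherever in $Z$ the multiplier happens to be. Consider
\[
D(t)=\frac12\|\hat x\|^2-\ip{\hat x}{B^\ell}+\frac12\int B^2du\ \ge\ \frac12\|\hat x-B^\ell\|^2,
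\]
where the inequality comes from (\ref{Bl}). Its derivative is
\[
\dot D=\ip v{\hat x-B^\ell}+\int B\,\partial_tB\,du-\ip{\hat x}{\partial_tB^\ell}.
\]
By (\ref{evi}) and (\ref{key}), the first term satisfies
\begin{equation}\label{D1}
\ip v{\hat x-B^\ell}\le-P-\Gi-\Go+\Gamma w^2-\ip{\zeta-z^*}r+o(w^2).
\end{equation}

Write $B_j=(c_j(t)-tq_j)_+$, with $q_j=\frac12\ip{H_j(u-u_j)}{u-u_j}$ and $c_j=\frac12R_j^2t^{d/(d+2)}$. Where $B_j>0$ we have $\partial_tB_j=\dot c_j-q_j$. By (\ref{moments}),
\begin{equation}\label{D2}
\int B\,\partial_tB\,du=\sum_j\dot c_j|a_j|-\Gamma w^2.
\end{equation}

Where $B_j=0$ we have $q_j\ge c_j/t>\dot c_j$. Hence $\partial_tB_j\ge\dot c_j-q_j$ almost everywhere, and after convolution
\[
\partial_tB_j^\ell\ge\dot c_j-q_j-C\ell^2,\qquad|\partial_tB_j^\ell|\le Cw^2.
\]
Choose $L_0$ so that $Q_j$ contains the support of $B_j^\ell$ and, using (\ref{near}), so that $\dot c_j\le\frac12(1-\sigma_j\eta^*)$ on $N_j\setminus Q_j$. On $Q_j$ we have $q_j=1-\sigma_j\eta^*+o(w^2)$. Also $\|\hat x-x\|=o(1)$ and $\int_{N_j}(\sigma_jx)_-\le G_{z^*}(x)=o(1)$. By Theorem~\ref{thm:noise}, whose proof did not use the present lemma, $\int_{N_j}(\sigma_jx)_+=|a_j|+o(1)$. Therefore
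\begin{equation}\label{D3}
-\ip{\hat x}{\partial_tB^\ell}\le\Gi-\sum_j\dot c_j\int_{Q_j}(\sigma_jx)_++o(w^2)
\le\Gi+\frac12\Go-\sum_j\dot c_j|a_j|+o(w^2).
\end{equation}

Adding (\ref{D1})--(\ref{D3}) gives
\[
\dot D+P+\frac12\Go\le-\ip{\zeta-z^*}r+o(w^2).
\]
Integrate from a fixed large time to $t$. The first term on the right contributes at most $C$. The second contributes $o(tw^2)$, because $\ell/w(s)\le\ell/w(t)$ for $s\le t$ and $\int^tw^2\asymp tw^2\to\infty$. This proves the integral bound, and also $\|x-B^\ell\|^2=o(w^{-d})$. By the Cauchy-Schwarz inequality, $x-B^\ell\to0$ in $L^1(\bigcup Q_j)$. Since $\|x\|_1\to\|\mu\|_1=\|B^\ell\|_1$, the mass of $x$ outside $\bigcup Q_j$ tends to zero.~$\Box$

\subsection{Proof of Lemma \ref{lem:small}}

Use (\ref{rec}) with $T=t^{12/25}$. By (\ref{order}), its first two terms are $o(w^4)$, and $|\Delta|\le CTw^2$. Insert (\ref{split}) into the last term, and write $e=\Pi e+(I-\Pi)e$. We show that each part contributes at most $o(w^4)$.

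The remainder $o(w^2)$ and $\Pi e$ do so by Lemma~\ref{lem:profile}. By (\ref{perp}), $(I-\Pi)e$ contributes at most $Cw^2t^{-\kappa}=o(w^4)$. A shift of the variable of integration shows that $\int_{2t}^{4t}w(s)^2\ip b{\Delta(s)}ds=O(Tw^2)$, since $\zeta$ is bounded and $w$ is monotone. So $w^2b$ contributes $O(w^2/t)=o(w^4)$.

For the ghosts, use $\eta x=|x|+vx$ at time $s$ and $|\eta|\le1+Cw$ at time $s-T$:
\[
-\ip{Ax_f}\Delta\le Cw\|x_f\|_1-\ip v{x_f}\le Cw^3-\frac d{ds}\frac{\|\hat x_f\|^2}2.
\]
In the same way,
\[
\frac d{ds}\frac{\|\hat x_f\|^2}2\le\int(\eta x_f-|x_f|)\le Cw^3,
\]
so that $\|\hat x_f(2t)\|^2\le Ctw^3\log t$. The ghosts thus contribute at most $Cw^3T^{-1}\log t$. This is $o(w^4)$, because $12/25>1/(d+2)$.~$\Box$

\section{The proof of Theorem \ref{thm:large}}\label{sec:large}

Divide by $\tau$ again and put $\eps=1/\tau\le1$. The data become $\eps y$, the solution becomes $\eps\bar x$, and $|\eta_{z_0}|\le1$. As $x_0=0$, we have $v(0+)={\rm sh}_1(\eta_{z_0}+\eps A^*y)$, so $e_0\le C\eps$. Lemmas~\ref{lem:energy}--\ref{lem:smooth} apply uniformly in $\eps$. We claim that
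\begin{equation}\label{mass}
\|x(t)\|_1\le C\eps\qquad(t>0).
\end{equation}
For $t\le1/\eps$ this is (\ref{virial}) with $s\to0$. For larger $t$, (\ref{evi}) with $x'=\eps A^*(AA^*)^{-1}y$ gives $\int_0^t\|x\|_1\le C\eps t$, and we apply Lemma~\ref{lem:last}. Lemma~\ref{lem:smooth}(b) now yields
\begin{equation}\label{height}
|\hat x(t,u)|\le C\eps\theta^{-d}+C\theta^2\int_0^t|\zeta|\qquad\hbox{at the nodes }u\in N.
\end{equation}

\noindent{\bf Proof of (ii).} For $t\le\tau_*$ we have $|\zeta|\le|z_0|+C\eps(1+t)\le C\eps\tau_*$. Take $\theta=L\ell$ in (\ref{height}):
\[
\eps^{-1}\ell^d|\hat x(t,u_j)|\le CL^{-d}+CL^2t/\tau_*.
\]
For a large constant $L$ and $t\le c\tau_*+1$, the right side is at most $|a_j|/2$. This bound passes to convex combinations.~$\Box$

\medskip\noindent{\bf Proof of (i).} Now $\eps^2=\ell^{d+2}$ and $\|\eps\bar x\|\le C\ell$. Let $t_1=L\eps^{-1}\lceil\log_2(1/\ell)\rceil$ and $\Theta=\ell(1+\eps t_1)$. The integer $L$ is chosen below, and until then the constants do not depend on it. By Lemma~\ref{lem:smooth}(a), $|\eta|\le1+C\ell$ on $\Omega$. By part (b) of that lemma, $|\hat x|\le C\ell t$. Combining this with (\ref{mass}), and with (\ref{height}) for $\theta=\ell$, we get for $t\le t_1$
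\begin{equation}\label{size}
\eps|\hat x|\le C\Theta^2\hbox{ at the nodes of }N,\qquad\|x\|^2\le C\Theta^2+C\Theta\|x_f\|_1/\eps.
\end{equation}

Put $P_0=\eps\sum_j|a_j|(1-\sigma_jp(u_j))\ge0$. For $z'\in Z$ and $s\le t$, (\ref{evi}) with $x'=\eps\bar x$ and (\ref{work}) give
\begin{equation}\label{fejer}
|\lambda(t)-z'|^2+2\int_s^t\big(P_0+G_{z'}(x)\big)\le\|\hat x(s)-\eps\bar x\|^2+|\lambda(s)-z'|^2+C\eps^2.
\end{equation}
By Theorem~\ref{thm:select}(i), the rescaled $z_0$ is as close to $Z^*$ as we wish if $t_0$ is large and $\ell$ is small. By (\ref{fejer}) with $s=0$, both $\lambda$ and $\zeta$ then stay close to a point of $Z^*$ for all time. Consequently (\ref{near}) applies to the certificates nearest to $\lambda$, and to the projections onto $z^0+V$ of averages of $\zeta$.

We show that
\[
U(s)=\|\hat x(s)-\eps\bar x\|+\dist(\lambda(s),Z)+\Theta
\]
is halved within time $L/\eps$, until it reaches the level $\Theta$. Let $s\le t_1-L/\eps$ and $U=U(s)\le1$. Use (\ref{fejer}) with the certificate $z'$ nearest to $\lambda(s)$. By (\ref{near}), and since $G^0=G_{z'}+\ip{z^0-z'}{\dot\lambda}$,
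\begin{equation}\label{tails}
\sup_{t\ge s}|\lambda(t)-\lambda(s)|\le CU,\qquad\int_s^\infty\Big(P_0+\int_N\rho^2|x|\Big)\le CU^2,\qquad\int_s^\infty\|x_f\|_1\le CU.
\end{equation}
Among the $L$ consecutive intervals of length $1/\eps$ that follow $s$, there is one, $J$, on which the two integrals are at most $CU^2/L$ and $CU/L$. Put $U'=U/\sqrt L+\Theta$, and let $\tilde\zeta$ be the mean of $\zeta$ over $J$.

First, $\tilde\zeta$ is close to $Z$. Average $\eta=v+p$ over $J$ and use (\ref{size}). This gives
\[
\sigma_j\eta_{\tilde\zeta}\le1+C\Theta^2\hbox{ at the nodes of }N_j,\qquad\sigma_j\eta_{\tilde\zeta}(u_j)\ge1-CU'^2.
\]
Interpolation between nodes costs $O(\ell^2)$, so Lemma~\ref{lem:smooth}(c) applies. The projection $z''$ of $\tilde\zeta$ onto $z^0+V$ is therefore within $CU'$ of $\tilde\zeta$. We have $|\eta_{z''}|\le1$ on $N$ by (\ref{near}), and $|\eta_{z''}|\le1+CU'$ elsewhere. Since $|\eta_{z^0}|\le1-c$ outside $N$, moving $z''$ a fraction $\min(1,CU')$ of the way to $z^0$ gives a certificate. Thus $\dist(\tilde\zeta,Z)\le CU'$.

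Second, $\zeta$ is close to $\tilde\zeta$ on average. Let $\Pi'$ be the orthogonal projection onto the complement of the span of the $\phi(u_j)$. Then $|\Pi'\phi|\le C\rho$, so by (\ref{mass})
\[
\int_J|\Pi'\dot\lambda|\le C\int_J\Big[\Big(\eps\int_N\rho^2|x|\Big)^{1/2}+\|x_f\|_1\Big]\le CU'.
\]
As $|\zeta-\lambda|\le C\eps\le C\ell$, we get $|\Pi'(\zeta-\tilde\zeta)|\le CU'$ on $J$. The remaining components of $\zeta$ are determined by the numbers $\sigma_j\eta(u_j)$. These are at most $1+C\ell$, and their means are at least $1-CU'^2$, so their mean deviations are at most $CU'$. Hence the mean of $|\zeta-\tilde\zeta|$ over $J$ is at most $CU'$.

Third, by (\ref{size}) the mean of $\|x\|^2$ over $J$ is at most $C\Theta^2+C\Theta U/L\le CU'^2$.

The three estimates show that some $s'\in J$ has $U(s')\le CU'$. We fix $L$ so large that this implies $U(s')\le U(s)/2+C\Theta$. After $\lceil\log_2(1/\ell)\rceil$ such steps from $s=0$ we reach a time $s\le t_1$ with
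\[
U(s)\le C\Theta\le C\ell\log(1/\ell).
\]
For $t\ge t_1$, let $\tilde x$ be the mean of $x$ over $[t,2t]$. Then $A(\eps\bar x-\tilde x)=(\lambda(2t)-\lambda(t))/t$, and (\ref{sharp}) and (\ref{tails}) give
\[
\|\tilde x-\eps\bar x\|_1\le\frac Ct\Big(\frac{\Theta^2}{\ell^2}+\Theta\Big)\le\frac{C\log^2(1/\ell)}t.
\]
For $t\le t_1$ the same bound follows from (\ref{mass}). Multiplying by $\tau_*$ completes the proof.~$\Box$

\section{Conclusions}\label{sec:concl}

On a fine grid, the augmented Lagrangian flow and its discretizations pass through a long self-similar regime, which never ends in the continuum. The certificates of maximal curvature govern this regime. They fix the shape of the peaks, the constant in the convergence rate and the positions of the ghosts. They also provide a starting point from which a large threshold gives a quadratic speedup.

Some questions remain. We have proved convergence to $Z^*$ for the averaged multiplier. For the multiplier itself we obtain convergence to the face $F$ when $d\le2$, which settles the matter when $F$ is a point, as in Section~\ref{sec:array}. Theorem~\ref{thm:large}(i) concerns averaged images, and we do not know whether its logarithms are needed. Our constants depend on the configuration of the scatterers, and we have not studied scatterers that approach one another. Finally, the lower bounds apply to the iterations (\ref{gelma}), and not to methods with multiplicative updates, whose rates are different \cite{Ch}.

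\end{document}
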